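# Symmetric Monotone Losses Can Force Arbitrarily Complex Noise under (ε, δ)-Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under pure differential privacy, the one-parameter family of staircase distributions contains an optimal additive noise for a scalar query whenever the loss is symmetric, nondecreasing in the size of the error and of moderate growth. Under $(\varepsilon,\delta)$-differential privacy, Selvi, Liu and Wiesemann compute near-optimal noise through large linear programs, and their experiments suggest that no comparably simple family exists.

We prove this for data independent additive noise and every fixed $\varepsilon>0$ and $\delta\in(0,1)$, in the worst case over continuous symmetric monotone losses. For one such loss, every noise with $k$ monotone pieces is suboptimal by $\Omega(1/(k\log^4k))$. A family that contains a $\xi$-optimal noise for every normalized loss with slope at most $1/\xi$ needs $\exp(\Omega(1/\xi))$ members. The exponent is tight up to a logarithmic factor, whereas $O(1/\xi)$ members suffice when $\delta=0$. Finally, linear programming reduces to noise design for such losses, which is therefore P-hard for rational $e^\varepsilon$ and $\delta$. The losses that we construct are not convex.

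## 1 Introduction

A standard way to release a real-valued statistic under differential privacy (DP) is to add random noise that does not depend on the data. Suppose that the statistic can differ between neighboring databases by any amount in $[-1,1]$. A noise distribution $\mu$ then guarantees $(\varepsilon,\delta)$-DP (Dwork et al. 2006) exactly when

$$\mu(A)\le e^\varepsilon\mu(A+\varphi)+\delta\qquad\text{for all Borel sets }A\text{ and all }|\varphi|\le1. \tag{1}$$

Among these distributions, we seek one that minimizes the expectation of a loss $c$.

**Example 1.** An agency pays a penalty $w_1$ if the error of its published statistic exceeds $r_1$, a further penalty $w_2$ if the error exceeds $r_2$, and so on. The losses in this paper are continuous versions of such schedules. They are symmetric, and a larger error never costs less.

For $\delta=0$, all these losses are served by one family. Soria-Comas and Domingo-Ferrer (2013) and Geng and Viswanath (2012) introduced the staircase densities $p_\gamma$, $\gamma\in[0,1]$, which drop by a factor $e^\varepsilon$ whenever $|x|$ passes a point of $\gamma+\mathbb Z$. Geng and Viswanath (2012, Theorem 3) show that minimizing over $\gamma$ gives the optimal value for every even loss that is nondecreasing on $[0,\infty)$ and for which $c(x+1)/c(x)$ is eventually bounded. For counting queries, a single mechanism is optimal up to post-processing (Ghosh et al. 2012), although this fails for general queries (Brenner and Nissim 2014).

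For $\delta>0$, simple families are known to be optimal in restricted senses. When $\varepsilon=0$, a uniform distribution with an atom is optimal among symmetric monotone noise distributions (Geng et al. 2019). Truncated Laplace noise is asymptotically optimal for the $\ell_1$- and $\ell_2$-losses in high-privacy regimes (Geng et al. 2020). Canonical noise distributions are optimally concentrated at half-integer radii (Awan and Ramasethu 2023).

The closest work to ours is that of Selvi et al. (2023), who impose no shape on the noise. They bound the optimal value by converging hierarchies of linear programs, and they find numerically that optimal noise need not be monotone. From the irregularity of their solutions, they conjecture that closed forms and families with few hyperparameters cannot match optimization. Liu et al. (2026) observe that these solutions appear to peak once per unit interval, and they imitate this structure with Gaussian mixtures. These findings leave open whether a slightly richer family than the staircase could replace the linear programs.

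We show that it cannot, for any fixed $\varepsilon>0$ and $\delta\in(0,1)$. Our results are the following.

*(i)* A continuous symmetric monotone loss can force the optimal density of the error magnitude to follow a prescribed two-level pattern on an interval. For one fixed loss, noise with $k$ monotone pieces is suboptimal by $\Omega(1/(k\log^4k))$. This limits the hierarchy of Selvi et al. (2023) under every uniform or non-uniform partition.

*(ii)* The smallest family that is $\xi$-optimal for all normalized symmetric monotone losses with slope at most $1/\xi$ has between $\exp(\Omega(1/\xi))$ and $\exp(O(\xi^{-1}\log(1/\xi)))$ members. A family with a Lipschitz parametrization therefore needs nearly $1/\xi$ parameters.

*(iii)* Every rational system of linear inequalities can be encoded in a symmetric monotone loss. This is a converse to the reduction from noise design to linear programming.

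Result *(iii)* is in the spirit of the universality theorems of De Loera and Onn (2006) for transportation polytopes and of Průša and Werner (2013) for local marginal polytopes. The difficulty here is that all constraints compare one distribution with its own translates, and that the objective must be monotone. Earlier hardness results in DP concern other tasks, such as composition (Murtagh and Vadhan 2016) and verification (Gaboardi et al. 2020).

All three results are worst-case statements over losses. They make no claim about the $\ell_1$- or $\ell_2$-loss, and their constants deteriorate as $\varepsilon$ or $\delta$ tends to zero.

Section 2 constructs optimal noise with a prescribed shape, Section 3 derives the lower bounds, and Section 4 encodes linear programs. Section 5 concludes. The e-companion contains all proofs.

**Notation.** We fix $\varepsilon>0$ and $\delta\in(0,1)$, and we set
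$$K=e^\varepsilon,\qquad H=K^2-1,\qquad m=\lceil1/H\rceil,\qquad R=1+\lceil\varepsilon^{-1}\log(2/\delta)\rceil.$$
The letters $\kappa$ and $C$ denote positive constants that depend only on $(\varepsilon,\delta)$ and may change between occurrences. We write $|A|$ for Lebesgue measure, $|\nu|$ for the variation of a signed measure, $\bar\mu$ for the average of $\mu$ and its reflection, and $v_t(y)=v(y-t)$.

## 2 Optimal Noise with a Prescribed Shape

We state the problem in Section 2.1, develop a way to certify a chosen noise as optimal in Section 2.2, and apply it in Section 2.3.

### 2.1 The Noise Optimization Problem

We call a probability measure *private* if it satisfies (1), and we study
$$\mathrm P(c)=\inf\Big\{\int c\,d\mu:\ \mu\text{ private}\Big\}.$$
The *gap* of a private $\mu$ is $\operatorname{gap}_c(\mu)=\int c\,d\mu-\mathrm P(c)$. We call $\mu$ *$\xi$-optimal* if its gap is at most $\xi$.

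**Definition 1 (Regular Loss).** A loss $c$ is *regular* if

*(a)* it is continuous, even and nondecreasing on $[0,\infty)$, and

*(b)* it satisfies $c(0)=0$, $c(R)\le1$, and $c(x)=c(R)+|x|-R$ for $|x|\ge R$.

Regular losses meet the assumptions of both Geng and Viswanath (2012) and Selvi et al. (2023). Every loss that we construct has $\mathrm P(c)\le1$, so our lower bounds on gaps also hold for relative gaps.

We use the testing form of privacy (*cf.* Kairouz et al. 2015). Condition (1) holds if and only if, for all $|\varphi|\le1$ and all Borel functions $\Theta:\mathbb R\to[0,1]$,

$$\int\Theta(x)\,d\mu(x)+K\int\big(1-\Theta(x-\varphi)\big)\,d\mu(x)\ \ge\ 1-\delta. \tag{2}$$

If $\mu$ is private, then so is $\bar\mu$, and both have the same expectation under an even loss.

### 2.2 Planted Noise and Its Certificates

Our constructions take place in two small windows around $|x|=1/4$ and $|x|=3/4$. Given an integer $W\ge1$, put
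$$\tau=\frac1{16\lceil1/\delta\rceil},\qquad\beta=\frac{\tau}{4W\lceil K^2\rceil},$$
and magnify the windows by defining
$$\mu_{\rm in}(A)=\bar\mu(1/4-\beta A),\qquad\mu_{\rm out}(A)=K\bar\mu(3/4+\beta A).$$

**Definition 2 (Test).** A *test* $(t,\theta)$ consists of $t\in[0,W]$ and a Borel function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-W]$ and $0$ on $[W,\infty)$. Its *slack* under $\mu$ is
$$S(t,\theta)=\int\theta(y)\,d\mu_{\rm in}(y)+\int\big(1-\theta(y+t)\big)\,d\mu_{\rm out}(y)-(1-\delta).$$

Slacks are nonnegative for private $\mu$. To see this, apply (2) to $\bar\mu$ with $\varphi=1-\beta t$ and $\Theta(x)=\theta((x+1/4)/\beta)$.

Up to a constant, a slack has the form $\int F_{\rm in}\,d\mu_{\rm in}-\int F_{\rm out}\,d\mu_{\rm out}$, with *inner weight* $F_{\rm in}=\theta$ and *outer weight* $F_{\rm out}=\theta(\cdot+t)-1$. Substituting the definitions turns such functionals into losses.

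**Observation 1.** Let $F_{\rm in}$ and $F_{\rm out}$ be continuous, nonincreasing, and constant on $(-\infty,-2W]$ and on $[W,\infty)$, with $F_{\rm in}(W)=F_{\rm out}(-2W)=0$. Then $\int F_{\rm in}\,d\mu_{\rm in}-\int F_{\rm out}\,d\mu_{\rm out}=\int c_0\,d\mu$ for
$$c_0(x)=\frac12F_{\rm in}\Big(\frac{1/4-|x|}\beta\Big)-\frac K2F_{\rm out}\Big(\frac{|x|-3/4}\beta\Big).$$
The loss $c_0(x)/Q+(|x|-R)_+$ is regular for every positive $Q\ge\sup c_0$.

A noise on which a sum of slacks vanishes is optimal for the resulting loss. This is the weak duality of Selvi et al. (2023), used here to design the loss. The next lemma supplies such noise.

**Lemma 1 (Planting).** Let $u,v:\mathbb R\to[0,H]$ be Borel functions that vanish outside $[-W,W]$. Suppose that $J(t)=\int\min\{u,v_t\}$ satisfies
$$J(t)\ge J(0)-t\qquad\text{for all }t\ge0. \tag{3}$$
Then there are $\rho>0$ and a symmetric private noise $\mu^\star$ supported on $[-R,R]$ with the following properties.

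*(i)* On $[-W,W]$, the measures $\mu^\star_{\rm in}$ and $\mu^\star_{\rm out}$ have densities $\rho(1+u)$ and $\rho(1+v)$.

*(ii)* A test $(t,\theta)$ has zero slack under $\mu^\star$ if (3) is an equality at $t$ and, almost everywhere, $\theta=1$ on $\{u<v_t\}$ and $\theta=0$ on $\{u>v_t\}$.

*(iii)* If $u$ and $v$ are constant between consecutive integers, then the density of $\mu^\star$ is constant between consecutive multiples of $\beta$.

This is where we need $\delta>0$. The proof spends part of $\delta$ on shortening the steps of a staircase. Privacy can then bind only at shifts close to $\pm1$, which leaves room for the perturbations $u$ and $v$.

### 2.3 Forcing a Pattern

A *pattern* is a 1-Lipschitz function $h:[0,1]\to\mathbb R$ with $h(0)=h(1)=0$ whose level sets all have measure zero. We let $\omega_h$ equal $K^2$ on $\{h>0\}$ and $1$ elsewhere.

**Theorem 1.** There is an interval $[x_0-\beta,x_0]\subset(0,1)$, depending only on $(\varepsilon,\delta)$, with the following property. Write $\hat\mu(A)=\bar\mu(x_0-\beta A)$ for $A\subseteq[0,1]$. For every pattern $h$ there is a regular loss $c_h$, whose optimum is attained, such that every private $\mu$ satisfies
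$$\int_{[0,1]}|h|\;d\big|\hat\mu-a\,\omega_h\,dy\big|\le C\operatorname{gap}_{c_h}(\mu)\qquad\text{for some }a\ge\kappa-C\operatorname{gap}_{c_h}(\mu).$$
If $h$ consists of $n$ linear pieces with slopes $\pm1$, then $c_h$ is $Cn$-Lipschitz.

In particular, the symmetrization of *every* optimal noise has a constant positive density where $h<0$, and exactly $e^{2\varepsilon}$ times that density where $h>0$.

To prove the theorem, we place the pattern in $u$ on one side of a plateau, and the complementary pattern in $v$ on the other side. As $t$ grows, exactly one of the two contributes to $J(t)$. The binding privacy constraints are therefore indifferent to the pattern, and a small change in the loss selects it.

## 3 Lower Bounds for Families of Noise Distributions

### 3.1 Piecewise Monotone Noise

A noise has *$k$ pieces* if $\mathbb R$ can be split into $k$ intervals such that the noise has a monotone density on the interior of each. The endpoints are arbitrary and may carry atoms.

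**Theorem 2.** There is a regular loss $c$ such that, for all $k\ge1$, every private noise $\mu$ with $k$ pieces satisfies
$$\operatorname{gap}_c(\mu)\ge\frac{\kappa}{k\log^4(k+1)}.$$

For this loss, no noise with finitely many pieces is optimal. A piecewise constant density on $N$ cells has $N+2$ pieces. Hence the upper bounds of Selvi et al. (2023) never become exact, and no placement of the cells yields an error of $O(N^{-1-\eta})$ for any $\eta>0$.

### 3.2 Finite and Parametric Families

Theorem 2 does not exclude a small family of complicated distributions. Let $\mathcal M(\xi,\Lambda)$ be the least size of a set of private distributions that contains a $\xi$-optimal member for every $\Lambda$-Lipschitz regular loss.

**Theorem 3.** For all $0<\xi\le\kappa$ and $\Lambda\ge1/\xi$,
$$\frac\kappa\xi\ \le\ \log\mathcal M(\xi,\Lambda)\ \le\ \frac{C\log\Lambda}\xi.$$

Under pure DP, the corresponding family size is only $O(1/\xi)$. Indeed, regular losses are at most $1+|x|$, and $\int(1+|x|)\,|p_\gamma-p_{\gamma'}|\le C|\gamma-\gamma'|$, so a grid of staircases suffices. Every positive $\delta$ changes the growth from at most linear to exponential.

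**Corollary 1.** Let $0<\xi\le\kappa$ and $L\ge1$. Let $\{\mu_\vartheta:\vartheta\in[0,1]^d\}$ be private distributions such that $\vartheta\mapsto\mu_\vartheta$ is $L$-Lipschitz from the maximum norm to the 1-Wasserstein distance. If this family contains a $\xi$-optimal member for every regular loss, then $d\ge\kappa/(\xi\log(L/\xi))$.

## 4 Linear Programs as Noise Optimization Problems

The parts of an optimal noise can also be coupled through arbitrary linear equations.

**Theorem 4.** For every integer matrix $G$, there are a piecewise linear regular loss $c$ and a linear map $\mu\mapsto\boldsymbol x(\mu)$ such that
$$\{\lambda\,\boldsymbol x(\mu):\ \lambda\ge0,\ \mu\text{ optimal for }c\}=\{\boldsymbol x\ge\boldsymbol 0:\ G\boldsymbol x=\boldsymbol 0\}.$$
The coordinates of $\boldsymbol x(\mu)$ are integrals of piecewise linear functions. All breakpoints lie on a uniform grid whose size is polynomial in the encoding length of $G$.

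Each variable is represented by the height of a narrow spike, and each equation by shifts $\varphi$ close to $1$. A spike enters the privacy constraint of a shift when that shift moves it into a hole of the density. A stable version of this encoding gives a reduction.

**Corollary 2.** Let $e^\varepsilon$ and $\delta$ be rational. From a rational system of linear inequalities, one can compute in logarithmic space a piecewise linear regular loss $c$ and a rational number $V$ such that the system is feasible if and only if $\mathrm P(c)<V$. Deciding whether $\mathrm P(c)<V$ is therefore P-hard. The same holds when the noise is restricted to densities on $[-R,R]$ that are piecewise constant on a given uniform grid of polynomial size.

The restricted problem is of the type that Selvi et al. (2023) solve for their upper bounds. The reduction uses exponentially small differences in objective values, so it concerns high-accuracy solutions.

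## 5 Conclusions

The staircase theorem has no analogue with a fixed number of Lipschitz parameters for any $\varepsilon>0$ and $\delta\in(0,1)$. In the worst case over regular losses, accuracy $\xi$ requires a description of $\Omega(1/\xi)$ bits, and exact optimization contains general linear programming.

Two questions remain open. The first is whether these phenomena persist for convex losses. The second is the growth of $\log\mathcal M(\xi,\Lambda)$ when $\Lambda$ stays fixed as $\xi\to0$.

# E-Companion

## A Proofs of Section 2

### A.1 Proof of Lemma 1

For an integrable $p\ge0$, let $O_\varphi(p)=\int\min\{p(x),Kp(x+\varphi)\}\,dx$. This quantity is homogeneous and nondecreasing in $p$. By (2), an even probability density is private if $O_\varphi(p)\ge1-\delta$ for all $\varphi\in[0,1]$.

**Step 1: A shortened staircase.** Put $s=1-\tau$. Let $q=K^{-|n|}$ on $((n-\frac12)s,(n+\frac12)s)$ for integers $|n|\le R-1$, and let $q=0$ elsewhere. Up to scaling, this is a truncated staircase of the kind used by Awan and Slavković (2018).

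For $0\le\varphi\le s$, we have $q(x)\le Kq(x+\varphi)$ unless $x+\varphi$ lies beyond the right end of the support. Hence $O_\varphi(q)=\|q\|_1-\varphi K^{1-R}\ge O_s(q)$.

For $s\le\varphi\le1$, we have $q(x)\le Kq(x+\varphi)$ when $x<-1/4$, because $x+\varphi<3s/2$. The reverse inequality holds when $x>-1/4$, because $x+\varphi$ is at least one step further from the origin. Thus $O_\varphi(q)=\int_{1/4}^\infty q+K\int_{\varphi-1/4}^\infty q$. Since $Kq=1$ on $[s-1/4,3/4]$, we obtain

$$O_\varphi(q)=O_1(q)+1-\varphi\ \text{ on }[s,1],\qquad O_\varphi(q)\ge O_1(q)+\tau\ \text{ on }[0,s]. \tag{4}$$

Evaluating at $\varphi=s$ and using $K^{1-R}\le\delta/2$ also gives $O_1(q)\ge\|q\|_1-\delta/2-\tau$.

**Step 2: The perturbation.** Define
$$\tilde q(x)=q(x)+u\Big(\frac{1/4-|x|}\beta\Big)+\frac1Kv\Big(\frac{|x|-3/4}\beta\Big),\qquad Z=O_1(q)+\beta J(0)+\frac\beta K\int v.$$
Since $4\beta WH\le\tau$, we have $Z\le O_1(q)+\tau$ and $\|\tilde q\|_1\le\|q\|_1+2\tau$. For $\varphi\le s$, (4) gives $O_\varphi(\tilde q)\ge Z$.

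Now let $\varphi=1-\beta t\in[s,1]$ and $|y|\le W$. At $x=-1/4+\beta y$, we have $q(x)=Kq(x+\varphi)=1$. The perturbation therefore raises the integrand of $O_\varphi$ by at least $\min\{u(y),v_t(y)\}$.

At $x=-3/4-\beta y$, we have $\tilde q(x)=(1+v(y))/K\le K=Kq(x+\varphi)$, so the integrand rises by $v(y)/K$. It decreases nowhere. By (3) and (4),
$$O_\varphi(\tilde q)\ge O_1(q)+\beta t+\beta J(t)+\frac\beta K\int v\ge Z.$$

**Step 3: Normalization.** From $\tau\le\delta/16$ and $\|q\|_1\ge15/16$, we get $3\tau+\delta/2\le\delta\|q\|_1$. Hence $(1-\delta)\|\tilde q\|_1\le O_1(q)\le Z$. Let $\mu^\star$ have density $(1-\delta)\tilde q/Z$, with the missing mass added uniformly on $[-1/8,1/8]$. By Step 2, $\mu^\star$ is private.

Claims *(i)* and *(iii)* hold by construction, with $\rho=(1-\delta)\beta/Z$. The added uniform mass does not enter any test. For a test $(t,\theta)$, the function $q$ contributes $O_1(q)+\beta t$ to the left side of (2), because $q(x)=Kq(x+\varphi)$ throughout the window around $-1/4$. The copy of $v$ at $-3/4$ contributes $\beta K^{-1}\int v$, and the copy of $u$ at $1/4$ contributes nothing. Adding the two remaining copies yields
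$$S(t,\theta)=\rho\Big[t+\int\big(\theta u+(1-\theta)v_t\big)-J(0)\Big],$$
which proves *(ii)*. $\square$

### A.2 Proof of Theorem 1

We plant a noise in Step 1 and build a monotone certificate in Step 2. Steps 3 and 4 force the pattern, and Step 5 shows that its amplitude cannot vanish.

Extend $h$ with period $1$, and note that $|h|\le1/2$. Set
$$\ell=8m+4,\qquad\ell'=\lceil H\rceil\ell,\qquad W=\ell+\ell',\qquad x_0=1/4-\beta\ell.$$
Then $\hat\mu(A)=\mu_{\rm in}(A+\ell)$.

**Step 1: The planted noise.** Let $w=H\mathbf 1_{[0,\ell)}-\frac1m\sum_{k=1}^m\mathbf 1_{[8k-4,8k)}$, which is a plateau with $m$ dips. Define
$$u(y)=w(y)+H\,\mathbf 1\{\ell\le y<W,\ h(y-\ell)>0\},$$
$$v(y)=w(y)+H\,\mathbf 1\{-\ell'\le y<0,\ h(-y)\le0\}.$$
Both take values in $[0,H]$, and $J(0)=H\ell-4$.

Let $t\le\ell'$, and ignore the dips for a moment. The plateaus of $u$ and $v_t$ overlap in mass $H(\ell-t)_+$. The plateau of $v_t$ meets the pattern of $u$, and the plateau of $u$ meets the pattern of $v_t$. In both cases the argument of $h$ ranges over $[(t-\ell)_+,t]$. The patterns are complementary, so they add $H\min\{t,\ell\}$. These contributions total $H\ell$.

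For $t\le4$, there is no other overlap, and the dips remove exactly $4+t$. For $t\ge4$, they remove at most $8$. For $t\ge\ell'$, we have $t\ge J(0)$. Hence (3) holds, with equality on $[0,4]$. Let $\mu^\star$ be the noise from Lemma 1.

**Step 2: A monotone certificate.** For $t\in(0,3)$, let $b_k=8k-4-t/4$ for $k=1,\dots,m+1$, and define
$$E_t=\Big(-\infty,-\frac{h(t)}2\Big)\ \cup\ \bigcup_{k=1}^m[b_k,b_k+4)\ \cup\ \Big[b_{m+1},\ \ell+t-\frac{h(t)}2\Big).$$
The inequality $u<v_t$ can hold only on $(-\infty,0)$, on the intervals $[8k-4,8k-4+t)$ for $1\le k\le m$, and on $[\ell,\ell+t)$. The inequality $u>v_t$ can hold only on the intervals $[8k,8k+t)$ for $0\le k\le m$, and on $[\ell+t,\infty)$. Without the two displacements by $-h(t)/2$, the set $E_t$ would contain the first collection and avoid the second.

The function $h$ keeps its sign within distance $|h(t)|/2$ of $t$. Each displacement therefore passes only over points where $u=v_t$. By Lemma 1 *(ii)*, the test $(t,\mathbf 1_{E_t})$ has zero slack under $\mu^\star$. The same holds for $(0,\theta_b)$ with the threshold $\theta_b=\mathbf 1_{(-\infty,b)}$, for every $b\in[0,\ell]$.

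Consequently, the functional
$$\Sigma=\int_0^3\Big[S(t,\mathbf 1_{E_t})+\sum_{k=1}^{m+1}\big(S(0,\theta_{b_k})+S(0,\theta_{b_k-t})\big)\Big]dt+\int_0^\ell S(0,\theta_b)\,db$$
is nonnegative for private noise and vanishes at $\mu^\star$.

For fixed $t$, the added thresholds cancel all upward jumps of $\mathbf 1_{E_t}$ and of $\mathbf 1_{E_t}(\cdot+t)$. Both weights of the bracket are therefore sums of thresholds, up to a constant. Each threshold sits at a constant plus one of
$$-t/4,\qquad-5t/4,\qquad-h(t)/2,\qquad\pm t-h(t)/2.$$
These functions of $t$ have null level sets. Hence both weights of $\Sigma$ are continuous, nonincreasing and bounded by $C$. If $h$ has $n$ pieces with slopes $\pm1$, each location has at most $3n$ linear pieces with absolute slope at least $1/4$. The weights are then $Cn$-Lipschitz.

The threshold at $\ell+t-h(t)/2$ makes the inner weight decrease at rate at least $2/3$ on $[\ell,\ell+1]$. The last integral makes the outer weight decrease at rate at least $1$ on $[0,\ell]$.

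**Step 3: Two density bounds.** Let $\mu$ be private, and let $(\varphi,\Theta)$ correspond to a test with slack $S$. If $0\le\Psi\le\Theta$, then applying (2) to $\Theta-\Psi$ gives

$$\int\Psi(x)\,d\bar\mu(x)-K\int\Psi(x-\varphi)\,d\bar\mu(x)\le S. \tag{5}$$

Let $\psi$ be the symmetric tent of height $1$ on $[\ell-2,\ell-1]$, and set $a=2K^{-2}\int\psi\,d\mu_{\rm out}$. Fix a Borel set $A\subseteq[\ell,\ell+1]$. We apply (5) to the test $(t,\mathbf 1_{E_t})$, once with each of
$$\Psi(-1/4+\beta y)=\mathbf 1_A(y)\psi(y-t),\qquad\Psi(-3/4-\beta y)=\mathbf 1_A(y+t)\psi(y).$$
The first choice is allowed because it vanishes unless $\ell\le y\le\ell+t-1$, and such $y$ lie in $E_t$. The second is allowed because $\Theta=1$ near $-3/4$.

We have $\int_0^3\psi(y-t)\,dt=1/2$ for $y\in A$, and $\int_0^3\mathbf 1_A(y+t)\,dt=|A|$ on the support of $\psi$. Integrating over $t$ therefore yields

$$\mu_{\rm in}(A)-aK^2|A|\le2\Sigma,\qquad a|A|-\mu_{\rm in}(A)\le2\Sigma/K. \tag{6}$$

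**Step 4: The loss.** Let $\nu=\hat\mu-a\,\omega_h\,dy$ on $[0,1]$, and consider the functional $\Sigma-\frac18\int h\,d\nu$. Its second term is linear in $\mu$. It changes the inner weight by a $\frac18$-Lipschitz function supported on $[\ell,\ell+1]$, and the outer weight by a $\frac14$-Lipschitz multiple of $\psi$. By Step 2, both weights remain nonincreasing.

Let $c_h$ be the loss from Observation 1, with $Q$ depending only on $(\varepsilon,\delta)$. By (6), the positive part of the measure $h\,d\nu$ has mass at most $2\Sigma$. Therefore
$$\Sigma-\frac18\int h\,d\nu\ \ge\ \frac\Sigma2+\frac18\int|h|\,d|\nu|.$$
At $\mu^\star$, we have $\Sigma=0$, and Lemma 1 *(i)* gives $a=\rho$ and $\nu=0$. Since $\mu^\star$ is supported on $[-R,R]$, it is optimal. For every private $\mu$, we conclude that

$$\Sigma+\int|h|\,d|\nu|+\int(|x|-R)_+\,d\mu\ \le\ C\operatorname{gap}_{c_h}(\mu). \tag{7}$$

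**Step 5: The lower bound on $a$.** Call a point $x$ *controlled* if it has a neighborhood $I$ with $\bar\mu(I)\le C_x(a+\Sigma)$ for all patterns and all private $\mu$. Here $I$ and $C_x$ may depend on $x$, $\varepsilon$ and $\delta$ only. The set of controlled points is symmetric. Taking $\Psi=\mathbf 1_{-I}$ in (5) gives $\bar\mu(I)\le K\bar\mu(\varphi-I)+S$, and hence two rules.

*(a)* If $x>1/4-\beta(\ell-1)$ and $1-x$ is controlled, then $x$ is controlled. This follows by averaging over the tests $(0,\theta_b)$ with $b\in[\ell-1,\ell]$.

*(b)* If $x>1/3$ and $1-\beta t-x$ is controlled for some $t\in(0,3)$, then $x$ is controlled. This follows by averaging over the tests $(t',\mathbf 1_{E_{t'}})$ with $t'$ near $t$.

By the definition of $a$, the point $3/4+\beta(\ell-3/2)$ is controlled. By *(a)*, so is $x_1=1/4-\beta(\ell-3/2)$. Suppose that $x\in[x_1,1/2]$ is controlled and $t\in(0,3)$. Then *(b)* controls $1-\beta t-x$, and *(a)* in turn controls $x+\beta t$. Thus all of $[x_1,1/2]$ is controlled. Further applications of *(a)* and symmetry control every point of $\mathcal G=[1/4,3/4]+\mathbb Z$.

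By compactness and (7), which also bounds the mass outside $[-R-1,R+1]$, we obtain $\bar\mu(\mathcal G)\le C(a+\operatorname{gap}_{c_h}(\mu))$. On the other hand, a shift by $1/2$ maps the complement of $\mathcal G$ into $\mathcal G$. Hence (1) gives $\bar\mu(\mathcal G)\ge(1-\delta)/(1+K)$. Together with (7), this proves the theorem. $\square$

## B Proofs of Section 3

Both lower bounds use the following patterns. Take a finite or infinite sequence of lengths $d_i>0$ with $\sum_i2d_i=1$, and signs $\sigma_i\in\{\pm1\}$. Split $[0,1)$ into consecutive pairs of intervals, where both intervals of pair $i$ have length $d_i$. Let $|h|$ be the distance to the nearest endpoint. Give $h$ the sign $\sigma_i$ on the first interval of pair $i$ and the sign $-\sigma_i$ on the second.

Let $I_i^+$ and $I_i^-$ be the middle halves of the positive and the negative interval of pair $i$. For a private $\mu$ and the number $a$ from Theorem 1, put $r_i^\pm=\hat\mu(I_i^\pm)/(a|I_i^\pm|)$. Pair $i$ is *resolved* if $|r_i^+-K^2|\le H/3$ and $|r_i^--1|\le H/3$.

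**Lemma B.1.** If $\operatorname{gap}_{c_h}(\mu)\le\kappa$, then $\sum_{i\text{ unresolved}}d_i^2\le C\operatorname{gap}_{c_h}(\mu)$.

*Proof.* For a sufficiently small gap, Theorem 1 bounds $a$ below by a positive constant. Since $|h|\ge d_i/4$ on $I_i^\pm$, an unresolved pair contributes at least $aHd_i^2/24$ to the integral in Theorem 1. $\square$

### B.1 Proof of Theorem 2

Take $\sigma_i=1$ and $d_i$ proportional to $1/(i\log^2(i+1))$ for $i\ge1$, and let $c=c_h$. Let $\mu$ be private with $k$ pieces. We may assume that its gap is small enough for Lemma B.1.

List the numbers $r_i^\pm$ in the order of their intervals. This sequence is a sum $r=r'+r''$ of the contributions from the positive and the negative half-line. Averages of a monotone density over ordered disjoint intervals are monotone. Hence each of $r'$ and $r''$ is a concatenation of at most $2k$ monotone sequences, and its truncation at $K^2$ has total variation at most $4kK^2$. Since
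$$\min\{r,K^2\}=\min\big\{\min\{r',K^2\}+\min\{r'',K^2\},\,K^2\big\},$$
the truncation of $r$ has total variation at most $8kK^2$.

Each resolved pair contributes at least $H/3$ to this variation, so at most $Ck$ pairs are resolved. The lengths $d_i$ decrease, and Lemma B.1 therefore gives
$$\operatorname{gap}_c(\mu)\ge\kappa\sum_{i>Ck}d_i^2\ge\frac\kappa{k\log^4(k+1)}.\qquad\square$$

### B.2 Proof of Theorem 3

**Lower bound.** Let $N=\lfloor\kappa'/\xi\rfloor$ for a small constant $\kappa'$, and take $N$ pairs with $d_i=1/(2N)$. The $2^N$ sign vectors give $CN$-Lipschitz losses by Theorem 1. For small $\kappa'$, these losses are $\Lambda$-Lipschitz.

Suppose that $\mu$ is $\xi$-optimal for the loss with signs $\boldsymbol\sigma$. By Lemma B.1, at most $4CN^2\xi\le N/4$ pairs are unresolved. In a resolved pair, $\sigma_i$ is determined by which middle half has more mass under $\hat\mu$. Thus $\boldsymbol\sigma$ lies within Hamming distance $N/4$ of a vector that depends only on $\mu$. By Hoeffding's inequality, this holds for at most a fraction $e^{-N/8}$ of all sign vectors. Hence $\mathcal M(\xi,\Lambda)\ge e^{N/8}$.

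**Upper bound.** Put $n=\lceil3/\xi\rceil$ and $n'=\lceil3R\Lambda/\xi\rceil$. For $X\sim\mu$, let $q_j$ be the $j/n$-quantile of $\min\{|X|,R\}$. Group the private distributions by the nondecreasing sequence $(\lfloor n'q_j/R\rfloor)_{j=1}^{n-1}$. There are at most $\binom{n+n'}n\le(e(R\Lambda+2))^n$ groups.

For a regular loss,
$$0\le\mathbb E\,c(\min\{|X|,R\})-\frac1n\sum_{j=1}^{n-1}c(q_j)\le\frac1n.$$
If $c$ is $\Lambda$-Lipschitz, this expectation therefore varies by at most $1/n+\Lambda R/n'\le2\xi/3$ within a group. The rest of the expected loss is $\mathbb E(|X|-R)_+$, which does not depend on $c$. From each group, select a member that minimizes this term up to $\xi/3$. The selected distributions contain a $\xi$-optimal member for every such $c$. $\square$

### B.3 Proof of Corollary 1

Choose a set of $\lceil L/\xi^2\rceil^d$ parameters that comes within distance $\xi^2/L$ of every point of $[0,1]^d$. Moving to the nearest chosen parameter changes the expectation of a $(1/\xi)$-Lipschitz loss by at most $\xi$. Hence $\lceil L/\xi^2\rceil^d\ge\mathcal M(2\xi,1/\xi)$, and Theorem 3 applies. $\square$

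## C Proofs of Section 4

We first remove large coefficients by binary expansion, as in De Loera and Onn (2006). Set $x_{i,0}=x_i$, and add the equations $x'_{i,l}=x_{i,l}$ and $x_{i,l+1}=x_{i,l}+x'_{i,l}$. Then $x_{i,l}=2^lx_i$, so every integer equation can be rewritten with coefficients $0$ and $\pm1$. It suffices to treat cones
$$\mathcal C=\{\boldsymbol x\ge\boldsymbol 0:B\boldsymbol x=\boldsymbol 0\},\qquad B\in\{0,\pm1\}^{r\times n_1},$$
where $B$ has no zero column. Put $n=n_1+r$.

**Lemma C.1.** For a suitable $W\le Cn^2$, there are a nonnegative combination $\Sigma$ of slacks and a linear map $\boldsymbol x(\mu)$ with the following properties.

*(i)* Every point of $\mathcal C$ is a positive multiple of $\boldsymbol x(\mu^\star)$ for some private $\mu^\star$ on $[-R,R]$ with $\Sigma=0$. The density of $\mu^\star$ is piecewise constant on the grid $\beta\mathbb Z$.

*(ii)* For every $\eta\in[0,1]$, the weights of $\Sigma-\eta x_1$ satisfy the conditions of Observation 1 and are linear between consecutive integers.

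*(iii)* Every private $\mu$ satisfies $\min_ix_i(\mu)\ge-2\Sigma$ and $\|B\boldsymbol x(\mu)\|_\infty\le(4n+6)\Sigma$.

*Proof.* **Step 1: Equal row sums.** Let $B_k^\pm$ be the positive and negative parts of row $k$ of $B$, and let $\boldsymbol e_k\in\mathbb R^r$ be the $k$-th unit vector. List the rows $(B_k^+,\boldsymbol e_k)$ and $(B_k^-,\boldsymbol e_k)$ for $k=1,\dots,r$, and duplicate the first and the last row. This gives a 0/1 matrix $A$ with $M=2r+2$ rows and $n$ columns.

For $\boldsymbol z=(\boldsymbol x,\boldsymbol x')$, we have $(B\boldsymbol x)_k=(A\boldsymbol z)_{2k}-(A\boldsymbol z)_{2k+1}$. Every $\boldsymbol x\in\mathcal C$ extends to some $\boldsymbol z\ge\boldsymbol 0$ with $A\boldsymbol z=\lambda\boldsymbol 1$, provided that $\lambda$ is large enough. Every column of $A$ has a one in some row $j<M$.

**Step 2: The planted noise.** Fix such a vector $\boldsymbol z$, and put $\zeta=\sum_iz_i\ge\lambda$. Let
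$$T=3M+3,\qquad t_j=10T+3j\quad(j=1,\dots,M),\qquad W=30T(n+m+1).$$
The function $v$ is a sum of $n+m+1$ modules, the $k$-th of which has its origin at $o_k=30T(k-1)$. Relative to their origins, the modules are as follows, in this order.

- *Variable module $i$*, for $i=1,\dots,n$, has height $z_i$ on the spike $[0,1]$ and on the block $[9T,12T+1]$. The hole $[t_j-1,t_j+2]$ is removed from the block whenever $A_{ji}=1$.
- The *helper module* has height $\zeta$ on $[0,9T]$.
- Each of the $m$ *long modules* has height $1$ on $[0,12T]$.

Let $\omega$ be the total mass of the variable modules. Rescale $(\boldsymbol z,\lambda)$ so that $9T\zeta+\omega\le1$, and put $b=(9T-1)\zeta+\omega+\lambda\le1$. The function $u$ equals $v$, except that the last module has additional height $b$ on $[12T,12T+1]$.

We apply Lemma 1 to $(u/m,v/m)$. Condition (3) asks that the deficit $\int v-\int\min\{u,v_t\}$ be at most $mt$. The deficit vanishes at $t=0$ and is affine between integers, so it suffices to consider integers $t\ge1$. Ignoring overlaps between different modules gives the following upper bounds on the contributions to the deficit.

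| Range of $t$ | Long modules | Helper module | Variable modules |
|---|---|---|---|
| $1\le t<9T$ | $mt-b$ | $(9T-1)\zeta$ | $\omega$ |
| $9T\le t\le12T$ | $mt-b$ | $9T\zeta$ | $\omega-\zeta+\lambda$ |
| $t>12T$ | $mt-1$ | $9T\zeta$ | $\omega$ |

In the middle range, each shifted spike lands in its block or in a hole. The spikes that land in the holes around $t_j$ have total mass $(A\boldsymbol z)_j=\lambda$, which explains the last entry of that row. Every row sums to at most $mt$, so (3) holds. At $t=t_j$, different modules do not overlap and all three entries are exact, so (3) is an equality.

**Step 3: The tests.** Assign the switch point $s=13T$ to the variable modules, $s=9T$ to the helper module and $s=11T$ to the long modules. In each module, let $\theta=0$ on $[-4T+1,s]$ and $\theta=1$ on $[s+1,26T]$. Let $\theta=1$ to the left of $-4T$ in the first module, and $\theta=0$ to the right of $26T+1$ in the last. Interpolate linearly on the remaining unit intervals, and put $\theta'=\theta(\cdot-3)$.

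Let $\chi$ be the trapezoid that equals $1$ on $[0,1]$ and has support $[-1,2]$. Put $\chi_{ij}=\chi(\cdot-o_i-t_j)$ and $X_j=\sum_iA_{ji}\chi_{ij}$. We use the family $\mathcal T$ of tests with slacks
$$S_j=S(t_j,\theta+X_j),\qquad S'_j=S(t_j,\theta'+X_j),\qquad S_{ij}=S(t_{j+1},\theta+X_{j+1}+\chi_{ij}).$$
The last type is included whenever $j<M$ and $A_{ji}=1$. None of these tests depends on $\boldsymbol z$.

At a shift $t_j$, the set $\{u>v_{t_j}\}$ lies in the part $[0,s]$ of each module and avoids the holes. All test functions vanish there. The set $\{u<v_{t_j}\}$ lies in the parts $[s+4,26T]$, where $\theta=\theta'=1$, and in the shifted spikes with $A_{ji}=1$, where $X_j=1$. By Lemma 1 *(ii)*, all tests in $\mathcal T$ have zero slack under the planted noise.

Let $y^*=o_{n+m+1}+12T$, and let $\theta^0$ fall linearly from $1$ at $-W$ to $0$ at $y^*$. The test $(0,\theta^0)$ also has zero slack, because $u=v$ to the left of $y^*$ and $u\ge v$ everywhere. Define
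$$\Sigma=\sum_{\mathcal T}S+2W(|\mathcal T|+1)\,S(0,\theta^0),\qquad z_i(\mu)=\int\big[\chi(y-o_i)-\chi(y-o_i+3)\big]\,d\mu_{\rm out}(y),$$
and let $\boldsymbol x(\mu)$ consist of the first $n_1$ coordinates of $\boldsymbol z(\mu)$. The planted noise has $\boldsymbol z(\mu^\star)=\rho\boldsymbol z/m$, which proves *(i)*.

The weights of the tests in $\mathcal T$ and of $-\eta x_1$ are 1-Lipschitz, and they increase only inside $[-W,y^*]$. On this interval, both weights of the last term of $\Sigma$ decrease at rate at least $|\mathcal T|+1$. This proves *(ii)*.

**Step 4: Reading off the equations.** Let $\mu$ be any private noise, and write $\boldsymbol z=\boldsymbol z(\mu)$. All slacks in $\mathcal T$ lie in $[0,\Sigma]$. For $j<M$ and $A_{ji}=1$, put
$$D_{ij}=\int\chi(y-o_i)\,d\mu_{\rm out}(y)-\int\chi_{ij}\,d\mu_{\rm in}.$$
Then $S_{ij}-S_{j+1}=z_i-D_{ij}$, so $|z_i-D_{ij}|\le\Sigma$. Moreover, $0\le S(t_j,\theta+X_j-\chi_{ij})=S_j+D_{ij}$. Hence $z_i\ge-2\Sigma$.

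Let $U_j=S(t_j,\theta)$. Since $S_j=U_j-\sum_iA_{ji}D_{ij}$, we have $|(A\boldsymbol z)_j-U_j|\le(n+1)\Sigma$ for $j<M$. With $\gamma=\int(\theta'-\theta)\,d\mu_{\rm in}$, the identity $t_{j+1}=t_j+3$ gives $S'_{j+1}-S_{j+1}=U_j+\gamma-U_{j+1}$. Combining these facts yields
$$\big|(A\boldsymbol z)_{j+1}-(A\boldsymbol z)_j-\gamma\big|\le(2n+3)\Sigma\qquad\text{for }j\le M-2.$$
The first two rows of $A$ coincide, so $|\gamma|\le(2n+3)\Sigma$. Claim *(iii)* now follows from Step 1. $\square$

**Proof of Theorem 4.** Apply Observation 1 to $\Sigma$. By Lemma C.1 *(i)*, the optimal distributions are exactly the private ones that have $\Sigma=0$ and are supported on $[-R,R]$. Their images lie in $\mathcal C$ by *(iii)* and generate $\mathcal C$ by *(i)*. Discarding the auxiliary coordinates of the binary expansion completes the proof. $\square$

**Proof of Corollary 2.** Write the system in standard form and homogenize it. We obtain a cone $\mathcal C$ as above such that the system is feasible if and only if $x_1>0$ for some $\boldsymbol x\in\mathcal C$. Let $\eta=2^{-3n^2}$, and apply Observation 1 to $\Sigma-\eta x_1$. This gives a regular loss $c$ and rational numbers $V$ and $Q$ with
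$$\int c\,d\mu-V=\frac{\Sigma-\eta x_1(\mu)}Q+\int(|x|-R)_+\,d\mu.$$
If the system is feasible, the right side is negative for a noise from Lemma C.1 *(i)*.

Otherwise, Farkas' lemma gives $\boldsymbol\pi$ with $B^\top\boldsymbol\pi\ge\boldsymbol e_1$. By Cramer's rule, a basic solution has $\|\boldsymbol\pi\|_\infty\le r!$. For every private $\mu$ and $\boldsymbol x=\boldsymbol x(\mu)$, Lemma C.1 *(iii)* then gives
$$x_1=\boldsymbol\pi^\top B\boldsymbol x-(B^\top\boldsymbol\pi-\boldsymbol e_1)^\top\boldsymbol x\le r\cdot r!\,(6n+6)\,\Sigma\le\Sigma/\eta.$$
Hence $\mathrm P(c)\ge V$.

The planted densities are piecewise constant on $\beta\mathbb Z$ with $1/\beta\le Cn^2$, so the same equivalence holds for the restricted problem. The values of $c$ on this grid are sums of polynomially many explicit rationals with a common denominator, and they can be written in logarithmic space. P-hardness follows because feasibility of linear inequalities is P-hard under logarithmic-space reductions (Dobkin et al. 1979). $\square$
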